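# VARIATION IN HARMONIC GRAMMAR IS EFFICIENTLY LEARNABLE ONLY WITH ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract** — Harmonic Grammar (HG) models variation by drawing the constraint weights at random at each evaluation. Several ways of drawing them are in use, largely because the simplest one, adding noise to each weight, can turn a weight negative. This paper determines which ways of drawing independent weights can be learned efficiently. The first result is positive. If the noise is additive and has a bounded density, the stochastic Perceptron matches the frequencies of any target grammar at a polynomial rate, whatever the number of candidates. The second and main result is the converse. Any two weight distributions that are not translates of each other suffice to build grammars that evaluate an arbitrary Boolean formula and reveal nothing but its value. Such grammars cannot be learned efficiently from averages over the data. Under a standard cryptographic assumption, they defeat every polynomial-time learner, error-driven or not. In particular, efficient learning is lost when the noisy weights are kept non-negative by clipping or by exponentiation.

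**Contents**

1. Introduction
2. With additive noise, the stochastic Perceptron learns variation
3. With any other noise, variation cannot be learned efficiently
4. Conclusions

Appendix A. Networks of constraints
Appendix B. Technical details
References

## 1. Introduction

An error-driven learner compares each form it hears with the form its own grammar produces, and adjusts that grammar when the two differ. Magri (2013, 2015, 2016) argues that so weak a learner needs help from the grammatical framework, and that learning guarantees can therefore decide between frameworks which typology cannot tell apart. For HG, he shows that the Perceptron can be truncated so as to keep its weights non-negative. He also shows that it can make exponentially many errors, in both its deterministic and its stochastic implementation.

Two issues remain. The first concerns *variation*, which is the reason for making grammars stochastic (Coetzee and Pater 2011). In Magri's theorems, as in those of Boersma and Pater (2016), the learner is stochastic but the target language has a single winner for each underlying form. The second concerns *non-negativity*. A weight that has been truncated at zero turns negative again when noise is added to it. The literature responds by clipping or exponentiating the noisy weights, and has thus produced a range of stochastic frameworks (Boersma and Pater 2016; Hayes 2017; Flemming 2021). Which of them support the learning of variation? This paper answers the question for frameworks that draw the weights independently.

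Section 2 looks at *additive* frameworks, in which reweighing a constraint shifts the distribution of its weight without changing its shape. I show that the stochastic Perceptron then converges to the target frequencies at a polynomial rate (theorem 1). No assumption on the margin of the data is needed, because the noise supplies a margin of its own.

Section 3 shows that no other framework admits such a guarantee. A change of shape, however slight, can be amplified until the grammar is able to evaluate Boolean formulas without leaving any trace of the intermediate steps (theorem 2). Lower bounds follow for every learner that works from averages and, under a cryptographic assumption, for every polynomial-time learner (theorem 3). A version of the result holds for small candidate sets as well (theorem 4). Section 4 draws the consequences for non-negativity.

The body of the paper states the results and explains them informally. Appendix A sets up the construction, and appendix B contains the remaining proofs.

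## 2. With additive noise, the stochastic Perceptron learns variation

### 2.1. Stochastic HG frameworks

A *constraint system* pairs each underlying form $x$ with a finite set of candidates $y$. It assigns each pair a violation vector $\mathbf C(x,y)\in\{0,\dots,V\}^n$, with one entry for each of $n$ constraints. The constraints are *binary* if $V=1$. Given weights $\mathbf w=(w_1,\dots,w_n)$, the *cost* of a candidate is $\langle\mathbf w,\mathbf C(x,y)\rangle$. The candidate of least cost wins, and ties are broken uniformly at random.

A *framework* is a set of probability distributions on the real line, each with a finite fourth moment. A *grammar* chooses one of these distributions for each constraint. At each evaluation, the weights are drawn independently from the chosen distributions. Three familiar frameworks are listed in (1). Here $\theta_k$ is the parameter to be learned and $\epsilon_k$ is, say, gaussian or uniform noise centered at zero.

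(1) a. Noisy HG: $w_k=\theta_k+\epsilon_k$
  b. Clipped noisy HG: $w_k=\max\{0,\theta_k+\epsilon_k\}$
  c. Exponential noisy HG: $w_k=\exp(\theta_k+\epsilon_k)$

A framework is *additive* if any two of its distributions are translates of each other. Its weights can then be written as in (1a), with independent, identically distributed $\epsilon_k$ of mean zero. Framework (1b) is not additive, even for $\theta_k\geq0$, because the mass of its atom depends on $\theta_k$. Framework (1c) is not additive because its variance depends on $\theta_k$.

When the target varies, even a perfect learner often produces a form other than the one it has just heard. Success must therefore be measured on frequencies. The *discrepancy* at $x$ is the total variation distance

$$d=\tfrac12\sum_y\big|\Pr\nolimits_{\text{learner}}(y\mid x)-\Pr\nolimits_{\text{target}}(y\mid x)\big|. \tag{2}$$

If neither grammar varies, $d$ equals 1 when the learner errs and 0 otherwise.

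### 2.2. The stochastic Perceptron and its error-bound

Fix an additive framework and a closed interval $I$ of licit parameters. At time $t$, the learner has parameters $\boldsymbol\theta_t\in I^n$. It receives an underlying form $x_t$ with a winner $y_t$ drawn from the target grammar. It draws its own winner $z_t$ and updates as follows:

$$\boldsymbol\theta_{t+1}=\Pi\big(\boldsymbol\theta_t+\eta_t\,[\mathbf C(x_t,z_t)-\mathbf C(x_t,y_t)]\big). \tag{3}$$

Here $\eta_t>0$ is the *plasticity*, and $\Pi$ moves each coordinate to the nearest point of $I$. Nothing changes when $z_t=y_t$. With $I=\mathbb R$, this is the learner of Boersma and Pater. With $I=[0,\infty)$, it is Magri's truncated variant.

**Theorem 1.** *Consider an additive framework whose noise has a density bounded by $\kappa$. Let the target parameters $\boldsymbol\theta^*\in I^n$ differ from the initial ones by at most $B>0$ in each coordinate.*

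**(I)** *Run (3) for $T$ steps with plasticity $B/(V\sqrt T)$. However the underlying forms are chosen, the discrepancies $d_t$ at $x_t$ satisfy*

$$\frac1T\sum_{t=1}^T\mathbb E\,d_t^2\;\le\;\frac{2\kappa B\,n^2V^2}{\sqrt T}. \tag{4}$$

**(II)** *Suppose instead that $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, and that the underlying forms are drawn independently from a fixed distribution. With probability one, $\boldsymbol\theta_t$ converges to parameters whose discrepancy is zero at almost every underlying form.* ■

The proof is in appendix B.1. Its idea is that random weights rarely leave the two best candidates almost tied. If the learner and the target use the same noise and yet choose different winners, the target thus usually prefers its own winner by a sizable amount. This amount plays the role of the margin. Magri's exponential counterexample is compatible with (4), since producing his data without variation takes weights exponentially larger than the noise.

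The ingredients of this proof are known. Rule (3) is stochastic gradient descent on a convex function, as observed for MaxEnt grammars by Jäger (2007) and for additive perturbations by Papandreou and Yuille (2011) and Berthet et al. (2020). The analysis of the descent follows Zinkevich (2003). The rarity of near ties is the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987; Beier and Vöcking 2006). Their combination bounds the error on the entire distribution of winners, independently of the number of candidates.

### 2.3. Summary

With additive noise of bounded density, the standard HG learner acquires variation at a polynomial rate for every constraint system. It stores nothing but its current parameters.

## 3. With any other noise, variation cannot be learned efficiently

### 3.1. Non-additive grammars evaluate formulas silently

Consider two antagonistic constraints. One wants two vowels to agree in some feature, and the other wants them to disagree. If their weights have the same distribution, each prevails half of the time. In an additive framework, raising both parameters by the same amount has no effect. In framework (1c), it makes the difference between the two weights more widely spread. The pair still acts as a fair coin, but it enforces the outcome of the toss more firmly.

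A grammar can thus store a bit in the firmness of a coin. Coins can also be wired together. A chain of coins is as firm as its weakest link, which gives conjunction. A bundle of parallel coins is firm if one of them is, which gives disjunction. As long as all the coins are fair, all candidates stay equally frequent, so this computation is invisible to the learner. A last step makes its result, and only its result, visible.

The difficulty is that a framework may offer only two distributions, and these may be almost identical. Wiring up a large formula requires a large contrast in firmness. The core of the proof is an amplifier, built from five bundles of coins arranged as a Wheatstone bridge. It relies on a counterintuitive fact: adding a weak coin across the middle makes the bridge *less* firm. A middle coin of fixed strength therefore weakens a loose bridge proportionally more than a firm one. Repeating the construction yields any desired contrast at polynomial cost.

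In the resulting theorem, $\Phi(x,s)$ is a Boolean formula in two strings of bits. The string $x$ is the underlying form. The string $s$, called the *key*, determines the target grammar.

**Theorem 2.** *Let $P_0,P_1$ be distributions with finite fourth moments which are not translates of each other. Given a formula $\Phi(x,s)$ with $m$ leaves and an integer $\lambda\ge1$, one can construct, in time polynomial in $m$ and $\lambda$, a system of binary constraints whose candidates each carry a* flag *equal to 0 or 1, with the following properties.*

**(I)** *For every key $s$ there is a grammar $G_s$, using only $P_0$ and $P_1$, whose winner for each $x$ is within total variation distance $2^{-\lambda}$ of the uniform distribution on the candidates with flag $\Phi(x,s)$.*

**(II)** *One can compute violation vectors, find the winner for given weights, and sample a uniform candidate with a given flag, all in polynomial time.* ■

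The proof occupies appendices A and B.2–B.4. The language of $G_s$ is simple to describe: one property of the surface form is practically categorical, and everything else varies freely. By (II), speaking this language is computationally easy.

### 3.2. Lower bounds for learning

I consider two kinds of learners. A learner *works from averages* if it accesses the data only by asking for the expected values of functions $q(x,y)\in[-1,1]$, which it receives up to some tolerance. This is the statistical query model of Kearns (1998), and it puts no limit on computation. Rule (3) with averaged updates is an example.

The second kind is an arbitrary polynomial-time learner. Here I assume that *pseudorandom formulas* exist. These are formulas $\Phi_N(x,s)$ of polynomial size, with $x\in\{0,1\}^N$, together with a distribution of keys, such that no polynomial-size circuit with oracle access distinguishes $\Phi_N(\cdot,s)$ from a random function with more than negligible advantage. Naor and Reingold (2004) construct such functions from either the hardness of factoring Blum integers or the decisional Diffie–Hellman assumption. Their functions have constant-depth threshold circuits of polynomial size, and hence formulas of polynomial size.

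**Theorem 3.** *Fix a non-additive framework. For each of the following claims there are systems of $n=N^{O(1)}$ binary constraints, of the kind provided by theorem 2, for which the claim holds. The target is $G_s$ for a random key, and the underlying forms are uniform on $\{0,1\}^N$. After training, the learner must produce a candidate for a fresh underlying form.*

**(I)** *A learner that asks for at most $2^{N/4}$ averages with tolerance $2^{-N/4}$ can be answered so that it gets the flag right with probability at most $\frac12+5\cdot2^{-N/4}$.*

**(II)** *If pseudorandom formulas exist, every polynomial-time learner gets the flag right with probability at most $\frac12+N^{-\omega(1)}$. This holds even if it stores all its data and chooses the underlying forms it is trained on.* ■

The proof is in appendix B.5. These learners do worse than misestimate some frequencies. About half of the time, they produce a form that the target language practically never uses. Their hypotheses are not required to be HG grammars.

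### 3.3. Small candidate sets

The candidate sets of theorem 2 are exponentially large, as they are whenever many positions of a word can be altered independently. The next theorem shows that the difficulty does not depend on this.

**Theorem 4.** *Let $P_0,P_1$ be as in theorem 2, and let $k\geq2$ be even. There are constants $c$ and $\nu\in(0,\frac1{10}]$ with the following property. For each $N\geq k$ there is a system of at most $cN$ binary constraints whose underlying forms are the tuples $(j_1,\dots,j_k)$ of distinct indices in $\{1,\dots,N\}$, each with at most $c$ flagged candidates. For each $s\in\{0,1\}^N$, some grammar using only $P_0,P_1$ produces the flag $s_{j_1}\oplus\dots\oplus s_{j_k}$ with probability exactly $1-\nu$. Given its flag, the winner is uniform.* ■

The proof is in appendix B.6. The training data are thus equivalent to noisy sparse linear equations modulo 2. These are conjectured to be hard (see Feige 2002; Alekhnovich 2003). The form of the conjecture needed here is that for each $a$ there is an even $k$ such that, for any fixed $\nu\in(0,\frac12)$, no polynomial-time algorithm given $N^a$ random noisy equations predicts the true value of a fresh one with probability $3/4$.

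A learner with expected discrepancy at most $1/10$ would predict that value with probability at least $4/5$. Under the conjecture, no learner therefore reaches this discrepancy in time polynomial in the numbers of constraints and candidates. Indeed, $k$ can be chosen after the degree of the polynomial, as in Daniely and Vardi (2021).

### 3.4. Comparison

Call a framework *efficiently learnable* if some learner reaches expected discrepancy $\delta$ for every constraint system, target grammar, and distribution of underlying forms, with resources polynomial in $n$, $V$, $1/\delta$, and a bound on the absolute values of the mean weights. For learning from averages, the resources are the number of averages and the inverse tolerance. For learning from data, the resource is time. In that case, violations and winners are assumed to be computable in polynomial time, and a draw of the noise counts as one step.

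**Corollary.** *Set aside the additive frameworks whose noise lacks a bounded density. Any other framework is efficiently learnable from averages if and only if it is additive. If pseudorandom formulas exist, the same holds for learning from data.* ■

For the positive direction, stop the learner of theorem 1 at a uniformly random step; appendix B.1 covers the version with averages. The negative direction is theorem 3, whose targets use just two fixed distributions.

### 3.5. Discussion

Earlier hardness results in constraint-based phonology, such as those of Eisner (2000), concern the search for a ranking consistent with given data. They leave open that a different kind of hypothesis could predict the data. Magri's lower bounds concern specific reweighing rules. Theorem 3 has neither restriction.

The step from formulas to cryptographic hardness goes back to Kearns and Valiant (1994). The new step is theorem 2. A winner ordinarily discloses a great deal, since its whole violation vector is observable, and theorem 1 shows that additive grammars cannot avoid this disclosure. The symmetry that conceals the computation here is the gauge symmetry of spin glasses (Nishimori 2001). The idea of improving a component by substituting it repeatedly into a fixed network is due to Moore and Shannon (1956).

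The results have three limits. First, they are worst-case results: the hard systems are large and artificial, and particular phonological systems may well be learnable under (1b) or (1c). Second, the corollary leaves out additive noise without a bounded density, which includes HG without noise. Third, it concerns independent random weights, so MaxEnt grammars, correlated noise, and strict domination fall outside it.

## 4. Conclusions

Magri proposes to choose among models of constraint interaction by the learning guarantees they support. For stochastic HG with independent weights, this criterion gives a sharp answer. With additive noise of bounded density, the simplest error-driven learner acquires variation under any constraint system. With non-additive noise, no efficient learner has a comparable guarantee, and a lexicon does not help.

The answer also shows how the weights should be kept non-negative. Clipping and exponentiation act on a weight after the noise has been added. They change the shape of its distribution and fall under theorem 3. Truncation acts on the parameter before the noise is added, and is harmless. One can thus take noise uniform on $[-\Delta,\Delta]$ and truncate the parameters at $\Delta$ instead of zero. Every weight used in an evaluation is then non-negative, and theorem 1 applies with $I=[\Delta,\infty)$ and $\kappa=1/(2\Delta)$.

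## Appendix A. Networks of constraints

### A.1. Slots and networks

A *network* has a set of binary constraints and a finite set of *configurations*. Each configuration has a violation vector and a *sign* $\pm1$. Networks are defined recursively.

A *slot* has $2r$ constraints and $2r$ configurations, of which the first $r$ are positive and the others negative. In a *plain* slot, configuration $j$ violates constraint $j$ only. In a *dual* slot, it violates every constraint except $j$. All the weights within a slot will always have the same distribution. The coin of subsection 3.1 is a slot with $r=1$.

Now take a connected multigraph with two distinct vertices marked as *source* and *sink*. Place a network on each edge, with disjoint sets of constraints. A configuration of the composite network consists of:

- a spin $\sigma_v=\pm1$ at each vertex, equal to $+1$ at the source;
- for each edge $uv$, a configuration of its network with sign $\sigma_u\sigma_v$.

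The violations are those of the edge configurations. The sign is the spin at the sink. *Copies* of a network always have their own constraints, and hence independent weights.

### A.2. The pull of a network

Let $A^+$ and $A^-$ be the least costs of a positive and of a negative configuration. The *pull* of the network is $Z=(A^--A^+)/2$. Its spread is what subsection 3.1 called firmness. The least cost with sign $\sigma$ is $(A^++A^-)/2-\sigma Z$. The pull of a composite network is therefore

$$Z=\frac{F_+-F_-}2,\qquad F_\sigma=\max_{\text{spins with sink }\sigma}\ \sum_{\text{edges }e=uv}Z_e\,\sigma_u\sigma_v. \tag{5}$$

It is positively homogeneous in the edge pulls $Z_e$ and 1-Lipschitz in each of them. For two edges, (5) gives

$$\text{in parallel: } Z=Z_1+Z_2;\qquad\text{in series: } Z=\operatorname{sgn}(Z_1)\operatorname{sgn}(Z_2)\min\{|Z_1|,|Z_2|\}, \tag{6}$$

with the convention $\operatorname{sgn}(0)=1$.

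### A.3. Networks disclose nothing

**Lemma 1.** *Whatever distributions are assigned to the slots of a network, its best configuration is uniform among all configurations, its best positive configuration is uniform among the positive ones, and its pull is symmetric about zero.* ■

*Proof.* Call a permutation of the configurations a *symmetry* if it meets two conditions. It multiplies all signs by one factor $\pm1$. And it acts on violation vectors through a permutation of the constraints that keeps each constraint in its slot. Such a permutation of the constraints preserves the joint distribution of the weights.

I claim that some symmetry carries any given configuration to any other. For a slot, use a permutation that preserves or exchanges the two halves. For a composite network, let the two configurations have spins $\sigma$ and $\sigma'$, and put $\pi_v=\sigma_v\sigma'_v$. By induction, each edge $uv$ has a symmetry carrying its first configuration to its second. That symmetry multiplies signs by $\pi_u\pi_v$. Applying all these symmetries, and multiplying each spin by $\pi_v$, gives the required symmetry.

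All configurations are thus equally likely to be best. A symmetry between two positive configurations preserves all signs, which gives the second claim. A symmetry from a positive to a negative configuration exchanges $A^+$ and $A^-$, which gives the third. □

## Appendix B. Technical details

### B.1. Proof of the convergence theorem 1

Fix an underlying form and drop it from the notation. Let $g(\mathbf w)$ be the difference in cost between the best and the second best of its distinct violation vectors. If there is only one such vector, the discrepancy is zero and lemma 2 below is trivial.

**Lemma 2.** *Let $y$ and $z$ be winners drawn with parameters $\boldsymbol\theta^*$ and $\boldsymbol\theta$, and let $d$ be the discrepancy between their distributions. Then*

$$\mathbb E\,\langle\boldsymbol\theta^*-\boldsymbol\theta,\ \mathbf C(z)-\mathbf C(y)\rangle\ \ge\ \frac{d^2}{2\kappa nV}. \tag{7}$$
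■

*Proof.* I first show that, for any parameters and any $u\geq0$,

$$\Pr[g(\boldsymbol\theta+\boldsymbol\epsilon)\le u]\le2\kappa nVu. \tag{8}$$

Fix all weights but $w_k$. The least cost is a concave piecewise linear function of $w_k$ with slopes in $\{0,\dots,V\}$, so it has at most $V$ breakpoints. Suppose that $g\le u$ and that the two best vectors differ in coordinate $k$. Their cost lines have slopes differing by at least 1, so they cross within distance $u$ of $w_k$. Hence $w_k$ is within $u$ of a breakpoint, an event of probability at most $2\kappa Vu$. Summing over $k$ gives (8).

The left side of (7) depends only on the separate distributions of $y$ and $z$. I may therefore draw both with the same noise $\boldsymbol\epsilon$, breaking ties between identical violation vectors in the same way. Then $p=\Pr[\mathbf C(y)\ne\mathbf C(z)]$ is at least $d$. The scalar product in (7) equals

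$$\langle\boldsymbol\theta^*+\boldsymbol\epsilon,\ \mathbf C(z)-\mathbf C(y)\rangle+\langle\boldsymbol\theta+\boldsymbol\epsilon,\ \mathbf C(y)-\mathbf C(z)\rangle .$$

Both terms are non-negative. When $\mathbf C(y)\neq\mathbf C(z)$, they are at least $g(\boldsymbol\theta^*+\boldsymbol\epsilon)$ and $g(\boldsymbol\theta+\boldsymbol\epsilon)$ respectively. By (8), each exceeds $u$ with probability at least $p-2\kappa nVu$. Integrating over $0\le u\le p/(2\kappa nV)$, each has expectation at least $p^2/(4\kappa nV)$. □

*Proof of theorem 1.* Truncation does not increase the distance to $\boldsymbol\theta^*$. Expanding the square and using lemma 2 gives, conditionally on the past and on $x_t$,

$$\mathbb E\|\boldsymbol\theta_{t+1}-\boldsymbol\theta^*\|^2\le\|\boldsymbol\theta_t-\boldsymbol\theta^*\|^2-\frac{\eta_t\,d_t^2}{\kappa nV}+\eta_t^2\,nV^2. \tag{9}$$

For constant plasticity $\eta$, summing yields $\sum_t\mathbb E d_t^2\le\kappa nV(nB^2/\eta+\eta TnV^2)$. The choice $\eta=B/(V\sqrt T)$ proves (I).

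For (II), let $D(\boldsymbol\theta)$ be the squared discrepancy averaged over underlying forms. It is continuous, because translating a density is continuous in $L^1$. Let $\Theta$ be its set of zeros in $I^n$. Every point of $\Theta$ generates the same data as $\boldsymbol\theta^*$ and can replace it in (9).

Robbins and Siegmund (1971) prove the following. If non-negative adapted variables satisfy $\mathbb E[X_{t+1}\mid\text{past}]\le X_t-Y_t+c_t$ with $c_t\geq0$ and $\sum c_t<\infty$, then almost surely $X_t$ converges and $\sum Y_t<\infty$.

Hence, almost surely, $\sum\eta_tD(\boldsymbol\theta_t)<\infty$, and the distance from $\boldsymbol\theta_t$ to each point of a countable dense subset of $\Theta$ converges. The distance to every point of $\Theta$ then converges too. The sequence is bounded and $\liminf D(\boldsymbol\theta_t)=0$, so it has a limit point in $\Theta$. Its distance to that point converges, necessarily to zero. □

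For the version with averages, take $I=[-B,B]$ and $\boldsymbol\theta_1=\mathbf 0$. Replace the bracket in (3) with an estimate in $[-V,V]^n$ of its expectation, accurate to $\tau V$ in each coordinate. This takes $n$ averages with tolerance $\tau$. Inequality (9), averaged over underlying forms, acquires an extra term of at most $4\eta nBV\tau$. The bound (4) thus grows by at most $4\kappa Bn^2V^2\tau$.

### B.2. A difference in shape yields a difference in variance

From now on, $P_0$ and $P_1$ are fixed as in theorem 2, and constants may depend on them. The next proof uses the classical fact that expected extremes determine a distribution (cf. Hoeffding 1953), in the following form: an integrable function on $(0,1)$ that is orthogonal to all polynomials vanishes almost everywhere.

**Lemma 3.** *The pull of some slot has different distributions under $P_0$ and under $P_1$. The pull of some series of copies of that slot has different variances.* ■

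*Proof.* Suppose that the first claim fails. Let $Q_0,Q_1$ be the left-continuous quantile functions of $P_0,P_1$, and put $f=Q_0-Q_1$.

For a dual slot, $2|Z|$ is the distance between two independent maxima of $r$ weights. So $\mathbb E|Z|$ is the expected maximum of $2r$ weights minus the expected maximum of $r$ weights. Under $P_b$, this reads

$$\mathbb E|Z|=\int_0^1\big(Q_b(\sqrt p)-Q_b(p)\big)\,r\,p^{r-1}\,dp .$$

These values agree for $b=0,1$ and all $r\geq1$. Hence $f(\sqrt p)=f(p)$ almost everywhere, and so everywhere by left-continuity. The same argument for plain slots, with minima in place of maxima, gives $f(\psi(p))=f(p)$, where $\psi(p)=1-\sqrt{1-p}$.

It follows that $f$ is invariant under each map $\psi_j(p)=\psi(p^{2^j})^{2^{-j}}$. Since $p/2\le\psi(p)<p$, we have

$$2^{-2^{-j}}p\le\psi_j(p)<p .$$

Take $0<p'<p<1$. The iterates of $p$ under $\psi_j$ decrease to zero, and the first one below $p'$ lies in $[2^{-2^{-j}}p',\,p')$. At that point $f$ has the value $f(p)$. Letting $j\to\infty$, left-continuity gives $f(p')=f(p)$. Thus $f$ is constant and $P_0,P_1$ are translates, a contradiction.

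Now take a slot as in the first claim. As its pull is symmetric, the quantile functions $\tilde Q_0,\tilde Q_1$ of its squared pull differ on a set of positive measure. By (6), a series of $\ell$ copies has variance $\int_0^1\tilde Q_b(p)\,\ell(1-p)^{\ell-1}dp$. These variances cannot agree for all $\ell$. □

A *switch* is a network whose slots are each marked *variable* or *fixed*. In *position* $b\in\{0,1\}$, the variable slots have distribution $P_b$ and the fixed ones have distribution $P_0$. Let $v_b$ be the variance of the pull in position $b$. After exchanging the names of $P_0$ and $P_1$ if necessary, lemma 3 provides an *initial switch* with $v_1>v_0$.

### B.3. Amplifying the difference

The *bridge* has two inner vertices and five edges. The first inner vertex is joined to the source and the sink by edges with pulls $Z_1$ and $Z_2$. The second is joined to them by edges with pulls $Z_3$ and $Z_4$. The middle edge, with pull $Z_5$, joins the inner vertices. Maximizing over the inner spins in (5) gives

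$$F_\sigma=\max\big\{\,|Z_1+\sigma Z_2+Z_3+\sigma Z_4|+Z_5,\ \ |Z_1+\sigma Z_2-Z_3-\sigma Z_4|-Z_5\,\big\}. \tag{10}$$

**Lemma 4.** *Let $Z_1,\dots,Z_5$ be independent centered gaussians, the first four of variance 1 and the last of variance $t$. As $t\to0$, the variance $\beta(t)$ of the pull of the bridge satisfies*

$$\beta(t)=\Big(2-\frac4\pi\Big)-\Big(\frac2\pi-\frac12\Big)\,t+o(t). \tag{11}$$
■

*Proof.* For $\sigma=\pm1$, the absolute values in (10) contain four orthogonal linear forms. These are independent gaussians of variance 4. Given $Z_5=e$, the variables $F_+$ and $F_-$ are therefore independent copies of

$$\max\{2U+e,\ 2U'-e\}=S+|D+e|.$$

Here $U,U'$ are absolute values of independent standard gaussians, $S=U+U'$, and $D=U-U'$. Thus $\beta(t)=\frac12\mathbb E\,W(Z_5)$, where $W(e)=\operatorname{Var}(S+|D+e|)$.

For $e=0$, formula (10) reduces to $|Z_1+\sigma Z_2|+|Z_3+\sigma Z_4|$. Hence $\mathbb E(S+|D|)=4/\sqrt\pi$ and $W(0)=4-8/\pi$.

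Put $h=\max\{0,|e|-|D|\}$, so that $\frac12(|D+e|+|D-e|)=|D|+h$. Since $(S,D)$ and $(S,-D)$ have the same distribution,

$$\mathbb E(S+|D+e|)=\mathbb E(S+|D|)+\mathbb Eh,\qquad \mathbb E(S+|D+e|)^2=\mathbb E(S+|D|)^2+2\,\mathbb E[Sh]+e^2 .$$

Consequently,

$$W(e)-W(0)=e^2+2\,\mathbb E[Sh]-\frac8{\sqrt\pi}\,\mathbb Eh-(\mathbb Eh)^2. \tag{12}$$

As a function of $D$, the tent $h$ has integral $e^2$. The joint density of $(U,U')$ at the diagonal point $(u,u)$ is $\frac2\pi\exp(-u^2)$. As $e\to0$, we thus have

$$\frac{\mathbb Eh}{e^2}\to\int_0^\infty\frac2\pi\exp(-u^2)\,du=\frac1{\sqrt\pi},\qquad\frac{\mathbb E[Sh]}{e^2}\to\int_0^\infty2u\,\frac2\pi\exp(-u^2)\,du=\frac2\pi .$$

So $(W(e)-W(0))/e^2$ tends to $1+4/\pi-8/\pi=1-4/\pi$. This quotient is also bounded away from $e=0$, by (12) and $0\le h\le|e|$. Dominated convergence gives (11). □

What matters in (11) is that the coefficient of $t$ is negative, because $\pi<4$.

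**Lemma 5.** *For every $\xi\in(0,\frac12]$ there are a switch with $(1/\xi)^{O(1)}$ constraints and a number $L>0$ with the following properties. In position 0, the pull has variance at most $\xi L^2$. In position 1, it falls in any given interval of length $2L$ with probability at most $\xi$.* ■

*Proof.* The *contrast* of a switch is $\rho=v_1/v_0$. The *kurtosis* of a pull is $\mathbb EZ^4/(\mathbb EZ^2)^2$. Suppose first that the initial switch has $v_0>0$, and let $\rho_0>1$ be its contrast. Let $M\geq256$ bound its kurtosis in both positions. The proof has three parts.

The *first* part fixes some constants. By (11), there are an integer $J$ and a number $\gamma>0$ such that

$$\beta(t)\ge0.6\ \text{ for }t\le\frac1J,\qquad\qquad\frac{\beta(t)}{\beta(1/J)}\ge1+2\gamma\ \text{ for }t\le\frac1{J\rho_0}. \tag{13}$$

Next, consider a sum of at least $K$ independent copies of a symmetric variable of kurtosis at most $M$, normalized to variance 1. It can be coupled with a standard gaussian at $L^2$ distance at most $\omega_K$, where $\omega_K\to0$ depends only on $K$ and $M$. Indeed, along any sequence of such sums with $K\to\infty$, Lyapunov's central limit theorem gives weak convergence. Weak convergence with convergent second moments gives a coupling that converges in $L^2$. The constant $K\ge M$ will be chosen large in terms of $M$ and $\gamma$.

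The *second* part is the amplification step. Take any switch with contrast $\rho\ge\rho_0$ and kurtosis at most $M$ in both positions. Build a bridge as follows:

- each of the four outer edges consists of $JK$ parallel copies of the switch;
- the middle edge consists of $K$ parallel copies, with all their slots marked fixed.

In position $b$, the outer edges have variance $JKv_b$ and the middle edge has variance $Kv_0$. The ratio of the latter to the former is $t_0=1/J$ in position 0 and $t_1=1/(J\rho)$ in position 1. By the Lipschitz property of (5), the variance $v'_b$ of the new switch satisfies

$$\left|\sqrt{\frac{v_b'}{JKv_b}}-\sqrt{\beta(t_b)}\right|\le5\,\omega_K .$$

For $K$ large enough, (13) then gives $v'_b\ge JKv_b/2$ and $v_1'/v_0'\ge(1+\gamma)\rho$.

It remains to control the kurtosis. Flipping every spin except that of the source changes only the terms of $Z_1$ and $Z_3$ in (5). Hence the new pull satisfies $|Z|\le|Z_1|+|Z_3|$. The outer edges have kurtosis at most $3+M/K\le4$, so $\mathbb EZ^4\le64(JKv_b)^2$. The new kurtosis is thus at most $256\leq M$, and the step can be repeated with the same constants.

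The *third* part concludes. Each step multiplies the contrast by at least $1+\gamma$ and the size by $4JK+K$. After $O(\log(1/\xi))$ steps, the contrast is at least $4/\xi^3$ and the size is $(1/\xi)^{O(1)}$. If the initial switch has $v_0=0$, no steps are needed.

Finally, put $O(1/\xi^2)$ copies in parallel, which preserves the contrast. By the Berry–Esseen theorem and the bounded kurtosis, the distribution function of the pull in position 1 is then within $\xi/4$ of that of a centered gaussian with the same variance $v_1$. Set $L=\xi\sqrt{v_1}/2$. An interval of length $2L$ has probability at most $\xi/\sqrt{2\pi}+\xi/2\le\xi$. Also, $v_0\le\xi^3v_1/4=\xi L^2$. □

### B.4. Proof of theorem 2

Write $\Phi$ and its negation with binary conjunctions and disjunctions, and with negations only at the $m$ leaves. Put $R=4\lambda$, and take the switch of lemma 5 for $\xi=1/(4mR^2)$.

*From formulas to networks.* A leaf that reads a bit of $s$ gets one switch. The grammar $G_s$ puts it in the position given by the truth value of that leaf. A leaf that reads a bit of $x$ gets two switches, which every $G_s$ puts in positions 0 and 1. The underlying form $x$ uses the one matching the truth value of the leaf, and the constraints of the other assign no violations. Conjunctions are wired in series and disjunctions in parallel. The constraint system does not depend on $s$.

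For a subformula with $j$ leaves, the following holds.

(14) a. If it is false, its pull has variance at most $j\xi L^2$.
  b. If it is true, its pull falls in any given interval of length $2L$ with probability at most $j\xi$.

This follows by induction from (6):

- In a false disjunction, both parts are false and the variances add.
- In a false conjunction, $|Z|$ is at most the absolute pull of a false part.
- In a true disjunction, condition on the other part and use the bound for a true part.
- In a true conjunction, $Z$ equals $\operatorname{sgn}(Z_2)Z_1$ or $\operatorname{sgn}(Z_1)Z_2$. By independence each of these obeys the bound for its own part, and the two bounds add.

A *chain* for a formula is a series of $R$ copies of its network. If the formula is false, Chebyshev's inequality shows that each copy has $|Z|>L/R$ with probability at most $1/4$. If it is true, some copy has $|Z|\le L$ with probability at most $Rm\xi\le1/4$. By (6) and symmetry, the pull of the chain therefore satisfies

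$$\Pr[\,|Z|>L/R\,]\le4^{-R}\ \text{ if the formula is false},\qquad\Pr[Z<-L]\ge\tfrac38\ \text{ if it is true}. \tag{15}$$

*The candidates.* Team 1 consists of $R$ chains for $\Phi$, and team 0 consists of $R$ chains for its negation. A candidate consists of a flag $f$ and a configuration of each of the $2R$ chains, subject to one condition: all the chains of team $1-f$ must be positive. Its violations are those of these configurations. The least cost with flag $f$ is

$$\sum_{\text{all chains}}A^+\;-\;2\sum_{\text{team }f}\max\{0,-Z\}.$$

The team with the larger second sum thus determines the flag. Let $f=\Phi(x,s)$. By (15), the sum for team $f$ exceeds $L$ except with probability $(5/8)^R$. The sum for the other team is at most $L$ except with probability $R\,4^{-R}$. These two probabilities add up to at most $2(5/8)^R\le2^{-\lambda}$.

Outside these events, the winner is the best candidate with flag $f$. That candidate is found chain by chain. By lemma 1 and independence, its unconditional distribution is uniform on the candidates with flag $f$. This proves (I).

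For (II), every network used is built from slots by series, parallel, and bridge composition. For each subnetwork and each sign, compute bottom-up the least cost and the number of configurations attaining it. A winner can then be sampled top-down. With all weights zero and the flag prescribed, the same procedure samples a uniform candidate. □

### B.5. Proof of theorem 3

A non-additive framework contains two distributions that are not translates. Apply theorem 2 to them with $\lambda=N$. Call the data *ideal* if the winner is exactly uniform among the candidates with flag $\Phi(x,s)$.

**(I)** The claim is vacuous for $N<3$. Take $\Phi(x,s)=\bigoplus_ix_is_i$, which has a formula of size $O(N^2)$, and let $s$ be uniform. Given a function $q$, let $q_f(x)$ be its mean over the candidates of $x$ with flag $f$. Its expectation on ideal data is

$$\mathbb E_x\,\frac{q_0(x)+q_1(x)}2\;+\;\mathbb E_x\Big[(-1)^{\Phi(x,s)}\,\frac{q_0(x)-q_1(x)}2\Big].$$

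The first term does not depend on $s$. The second is a Fourier coefficient of a function bounded by 1. Put $\tau=2^{-N/4}$. By Parseval's identity, the second term exceeds $\tau/2$ in absolute value for at most $4/\tau^2$ keys. The actual and ideal expectations differ by at most $2^{1-N}\le\tau/2$. For all other keys, the first term is thus an admissible answer.

Fix the learner's random choices, and give this answer whenever it is admissible. Except for a fraction $4\cdot2^{-N/4}$ of the keys, the learner receives the same answers and ends with the same hypothesis. For $x\neq\mathbf 0$, the value $\Phi(x,s)$ is unbiased over $s$. That hypothesis is therefore right with probability at most $\frac12+2^{-N}$, and the claim follows.

**(II)** Take a pseudorandom formula. Given an oracle, train the learner by pairing each $x$ with a uniform candidate whose flag is the oracle's value at $x$. Then test the learner's flag on a fresh $x$ against the oracle.

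If the oracle is $\Phi(\cdot,s)$, the training data are ideal. The experiment is then within total variation distance $N^{O(1)}2^{-N}$ of actual learning. If the oracle is a random function, the test succeeds with probability at most $\frac12+N^{O(1)}2^{-N}$. A non-negligible advantage of the learner would thus distinguish the two oracles. □

### B.6. Proof of theorem 4

Take the slot of lemma 3. Let $\varphi_b$ be the characteristic function of its pull under $P_b$. These functions are real, continuous, and different. Let $\mu_b$ be the expectation of $(A^++A^-)/2$ under $P_b$.

Fix an underlying form $(j_1,\dots,j_k)$. For $a\in\{0,1\}^k$, let $\Gamma_a$ consist of $k$ slots in parallel, the $i$th having distribution $P_{u_i}$ with $u_i=s_{j_i}\oplus a_i$. Team $f$ consists of $R$ copies of each $\Gamma_a$ for which $a$ has parity $1-f$, where $R$ is a constant chosen below.

The system contains one slot for each choice of index $j$, position $i$, string $a$, and copy. This makes $O(N)$ constraints, and the slots not used by the underlying form assign no violations. A candidate is a flag $f$ together with a configuration of each network in team $f$. It violates no other constraints. The number of candidates is thus constant. The symmetries of lemma 1 preserve flags and carry any candidate to any other with the same flag. Given its flag, the winner is therefore uniform.

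Let $f=s_{j_1}\oplus\dots\oplus s_{j_k}$. In team $f$ the strings $u$ range over all strings of odd parity, and in the other team over all strings of even parity. The probability $\nu$ of the wrong flag thus depends neither on $s$ nor on the underlying form.

The expected least cost of $\Gamma_a$ is $\sum_i\mu_{u_i}-\mathbb E|Z|$. The identity $\pi|z|=\int_{\mathbb R}(1-\cos tz)\,t^{-2}dt$ gives

$$\mathbb E|Z|=\frac1\pi\int_{\mathbb R}\frac{1-\prod_i\varphi_{u_i}(t)}{t^2}\,dt .$$

Since $k\ge2$, the two teams have equally many slots of each distribution, so the terms $\mu_{u_i}$ cancel. The expected least cost of the wrong team exceeds that of team $f$ by

$$\frac R\pi\int_{\mathbb R}\frac{(\varphi_0(t)-\varphi_1(t))^k}{t^2}\,dt .$$

This is positive because $k$ is even. By the law of large numbers, $\nu\le1/10$ for a large enough constant $R$.

It remains to check that $\nu>0$. Choose one support point of each of $P_0$ and $P_1$. When all weights sit at these points, the teams tie. One of the two distributions has a second support point, since two point masses are translates. Moving all the weights of one of its slots to that point changes the cost of that slot's team by a non-zero amount. This can be done in either team, so either team can be made to win strictly. It then also wins on a neighborhood of those weights, which has positive probability. □
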